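# Sharp Regret Bounds for Large Stochastic Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing leaders in a large multi-agent system, or links in a large network, leads to matroid bandits whose size is polynomial in the horizon $T$. For semi-bandit feedback and Bernoulli rewards, Talebi and Proutiere showed that their algorithm KL-OSM has regret $c(\theta)\log T+o(\log T)$, which is optimal on a fixed instance. We show that this leading term is not optimal on large matroids. We give an anytime index policy, KL-Age, with a regret bound that is uniform in the matroid, the gaps and the horizon. Its leading term is the value of a concave program over the matroid polytope. The bound implies the guarantee of KL-OSM, and on spanning trees it is below the actual regret of KL-OSM by an arbitrarily large constant factor. We also prove a lower bound. It has the same leading term on every matroid when the optimal actions have equal means, and for arbitrary means on partition matroids with unit capacities and on matroids of rank $T^{o(1)}$.

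**Keywords:** Matroid Bandits; Semi-Bandit Feedback; Large Action Sets; Finite-Time Regret

## 1. INTRODUCTION

A controller that repeatedly selects leaders among many agents, or a spanning tree in a network, must learn the value of each component from noisy observations. The admissible selections are often the bases of a matroid. In such applications the number of components is rarely negligible compared with the number of rounds.

The resulting multi-armed bandit (MAB) problem is the matroid bandit of Kveton et al. [12]. Talebi and Proutiere [20] determined its optimal regret when the instance is fixed and $T\to\infty$. A sub-optimal action $i$ with mean $\theta_i$ has a threshold $s_i$ above which it would enter the optimal basis. With $\Delta_i=s_i-\theta_i$, their algorithm KL-OSM has regret

$$\sum_i \frac{\Delta_i}{\mathrm{kl}(\theta_i,s_i)}\log T+o(\log T),$$

where the remainder depends on the instance.

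This expression assigns the same confidence level $\log T$ to all actions. But when many actions compete for few places in a basis, few of them can be optimal, and it pays to dismiss each on less evidence. We show that this effect is captured by

$$\Phi(\theta,T)=\max_{x\in P}\ \sum_i \frac{\Delta_i}{\mathrm{kl}(\theta_i,s_i)}\log\big(1+T\Delta_i^2x_i\big),$$

where $P$ is the matroid polytope.

### Contributions

(a) We propose KL-Age, which calls the greedy algorithm once per round and needs neither the horizon nor any other information on the matroid. For means bounded away from $0$ and $1$, its regret is at most $\Phi+O(H\log^{3/4}T\,\log\log T)$, where $H$ is the sum of the inverse gaps (Theorem 1). The implied constant does not depend on the matroid or the gaps. Theorem 1 also implies the upper bound of [20] on every instance covered there.

(b) We prove a finite-time lower bound for all policies (Theorem 2). It identifies $\Phi$ as the optimal leading term in the cases listed in the abstract.

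(c) We show that KL-OSM itself does not attain $\Phi$ (Proposition 2). On a spanning tree problem with $\nu$ vertices and $T=\nu^\alpha$, $\alpha>1$, the regret of KL-Age is at most $1-1/\alpha+o(1)$ times that of KL-OSM.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give the upper and lower bounds, Section 6 works out two examples, and Section 7 concludes. The proofs are in the appendix.

## 2. RELATED WORK

The algorithm OMM [12] has regret of order $\sum_i\Delta_i^{-1}\log T$. By using the KL-UCB index [8], KL-OSM [20] attains the matroid analogue of the Lai–Robbins constant [14]. Later work reduces the time per round [21] or adds guarantees against adversarial rewards [5]. Nguyen and Dam [18] attain the constant of [20] with finitely many independence queries in expectation, and allow ties. Their remainder is $O(\sqrt{\log T})$ with an instance-dependent constant. None of these bounds has a leading term below that of [20].

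For classical bandits with a fixed instance, the second-order term is of order $-\log\log T$ [9, 11]. Three lines of work on classical bandits change the leading term, and are the closest to ours.

- Lai [13] treated small gaps, for which $\log T$ becomes $\log(T\Delta^2)$.
- Chan and Hu [3] showed that with $T^{\zeta+o(1)}$ Gaussian arms, and gaps that are not polynomially small, the optimal constant is multiplied by $1-\zeta$.
- Lattimore [15, 16] obtained finite-time bounds that combine both effects, up to constant factors.

In these problems all arms compete for one place. In a general matroid the competition varies across the ground set, and the cost of exploring an action depends on what else is explored in the same round.

The idea of lowering the confidence level according to elapsed time comes from [15], where round $n$ uses a level of order $\log(T/n)$. Sliding windows are standard for non-stationary rewards [10]; we use them to limit the rate of exploration.

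## 3. MODEL AND OBJECTIVES

### 3.1 Matroid Structure

Let $G=(E,\mathcal I)$ be a loopless matroid with $|E|=d$, rank function $r$, rank $m$ and set of bases $\mathcal M$. We write $M-j+i$ for $(M\setminus\{j\})\cup\{i\}$, and $v(S)$ for $\sum_{e\in S}v_e$. The polytope $P$ is the convex hull of the indicator vectors of independent sets. GREEDY scans $E$ by decreasing weight and keeps each element that preserves independence. We use three standard facts.

**PROPOSITION 1** ([1, 2, 19]).

*(i) For bases $X,Y$ and $i\in X\setminus Y$, there is $j\in Y\setminus X$ such that both $X-i+j$ and $Y-j+i$ are bases.*

*(ii) $P=\{x\ge0: x(S)\le r(S)\text{ for all }S\subseteq E\}$.*

*(iii) Let $\emptyset=S_0\subset S_1\subset\dots\subset S_q=E$ be the upper level sets of a weight vector $v$. The bases of maximum $v$-weight are the bases of the matroid $G^v=\bigoplus_l (G|S_l)/S_{l-1}$.*

### 3.2 MAB Model

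The reward vectors $X(n)\in\{0,1\}^E$, $n\ge1$, are i.i.d. with unknown mean $\theta$. Their coordinates may be arbitrarily dependent. In round $n$, a policy $\pi$ chooses $M(n)\in\mathcal M$ and observes $X_e(n)$ for $e\in M(n)$. Fix an optimal basis $M^\star$. The regret is

$$R^\pi_\theta(T)=\mathbb E\sum_{n=1}^T\big(\theta(M^\star)-\theta(M(n))\big).$$

For $i\notin M^\star$ let $\mathcal K_i=\{j\in M^\star:M^\star-j+i\in\mathcal M\}$. By optimality, $\theta_j\ge\theta_i$ for $j\in\mathcal K_i$. Let $U$ be the set of $i\notin M^\star$ for which at least one of these inequalities is strict. For $i\in U$ put

$$s_i=\min\{\theta_j:j\in\mathcal K_i,\ \theta_j>\theta_i\},\qquad \Delta_i=s_i-\theta_i,\qquad a_i=\frac{\Delta_i}{\mathrm{kl}(\theta_i,s_i)},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Pinsker's inequality $\mathrm{kl}(p,q)\ge2(p-q)^2$ gives $a_i\le1/(2\Delta_i)$. If $M^\star$ is the unique optimum, then $U=E\setminus M^\star$, and $c(\theta)=\sum_{i\in U}a_i$ is the constant of [20].

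The remainder terms involve a gap $\delta_e$ for every action, with the convention $\min\emptyset=\infty$.

- For $j\in M^\star$, $\delta_j$ is the least positive value of $\theta_j-\theta_i$ over those $i$ with $j\in\mathcal K_i$.
- For $i\notin M^\star$, $\delta_i$ is the minimum of $\Delta_i$ (if $i\in U$) and of the $\delta_j$ with $j\in\mathcal K_i$ and $\theta_j=\theta_i$.

For a unique optimum these are the usual gaps of combinatorial pure exploration [6]. Set $H=\sum_{e\in E}1/\delta_e$. Finally, for $0\le\varepsilon\le1/6$ define

$$a_i^\varepsilon=\frac{\Delta_i}{\mathrm{kl}(\theta_i+\varepsilon\Delta_i,\ s_i-2\varepsilon\Delta_i)},\qquad \Phi_\varepsilon(\theta,T)=\max_{x\in P}\sum_{i\in U}a_i^\varepsilon\log(1+T\Delta_i^2x_i),$$

so that $\Phi=\Phi_0$.

## 4. THE KL-AGE ALGORITHM

Let

$$L_n=3+\log n,\qquad h_n=4L_n^{1/4},\qquad g_n=8\log L_n .$$

Let $N_e(n)$ be the number of plays of $e$ before round $n$, and let $\tau_{e,k}$ be the round of its $k$-th play.

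The index of $e$ uses roughly the most recent fraction $1/h_n$ of its observations. Suppose that $N=N_e(n)\ge1$. Let $z$ be the largest number of the form $(1+h_n^{-2})^t$, $t\in\mathbb Z$, with $z\le(1-1/h_n)N$. The *window* of $e$ starts at $k=\lceil z\rceil$ and consists of observations $k,\dots,N$. It has length $\ell=N-k+1$ and empirical mean $\hat\theta_e(n)$. Define

$$u_e(n)=\max\Big\{q\in[\hat\theta_e(n),1]:\ \ell\,\mathrm{kl}(\hat\theta_e(n),q)\le\log\frac{n}{\tau_{e,k}}+g_n\Big\}. \tag{1}$$

If $N_e(n)=0$, set $u_e(n)=1$. The index is

$$\omega_e(n)=u_e(n)+w_e(n),\qquad w_e(n)=(N_e(n)+1)^{-1/2}.$$

> **Algorithm 1** KL-Age
>
> **for** $n\ge1$ **do**
> 1. Compute $\omega_e(n)$ for all $e\in E$.
> 2. Play the basis $M(n)$ returned by GREEDY for the weights $\omega(n)$.
> 3. Record $n$ and $X_e(n)$ for each $e\in M(n)$.

The confidence level in (1) is set by the age of the window on a logarithmic scale. An action in a crowded part of the matroid waits long for its observations, so less evidence is required of it overall. This raises the probability of dismissing an optimal action, and the proof charges that risk to the actions that kept it waiting.

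The window deals with simultaneous exploration, in which $i$ may displace an action much better than $s_i$. Such a play costs more than $\Delta_i$. By (1), it also requires at least proportionally more logarithmic time to have elapsed.

**THEOREM 1.** *There is a universal constant $C$ such that, for every matroid, $\theta\in[0,1]^d$, optimal basis $M^\star$, $T\ge1$ and $\varepsilon\in(0,1/6]$, the policy $\pi=$ KL-Age satisfies, with $L=L_T$,*

$$R^\pi_\theta(T)\le\Phi_\varepsilon(\theta,T)+CH\big(\varepsilon L+\varepsilon^{-2}L^{1/4}\log L\big). \tag{2}$$

*If $\theta\in[\gamma,1-\gamma]^d$ with $\gamma>0$, then*

$$R^\pi_\theta(T)\le\Phi(\theta,T)+C\gamma^{-1}HL^{3/4}\log L. \tag{3}$$

*For a fixed matroid and any fixed $\theta\in[0,1]^d$ with a unique optimal basis, $\limsup_{T}R^\pi_\theta(T)/\log T\le c(\theta)$.*

**REMARK 1.** The last assertion is the guarantee of [20, Theorem 1]. We always have $\Phi\le c(\theta)\log(1+T)$, and the difference can be of first order when the matroid is large or the gaps are small.

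We next compare with the actual regret of KL-OSM. Its index uses all observations of an action, with confidence level $f(n)=\log n+3\log\log n$, and equals $1$ for an unplayed action. Fix $0<p<q<1$. Call $\theta$ a *two-level instance* if it equals $q$ on one basis and $p$ elsewhere. Let $\varrho=\max_{S\ne\emptyset}|S|/r(S)$.

**PROPOSITION 2.** *Along any sequence of two-level instances with $T\to\infty$, $m\le d/2$ and $\varrho=o(T/\log T)$, the regret of KL-OSM is at least $(1-o(1))\,c(\theta)\log T$.*

**Implementation.** If play times and cumulative rewards are stored, each index takes one line search. A round then requires one sort and $d$ independence tests, as in KL-OSM. The memory used after $T$ rounds is $O(d+mT)$.

## 5. LOWER BOUND

In this section the coordinates of the reward vector are independent. A policy that always plays $M^\star$ has no regret at $\theta$, so a bound for all policies must involve other instances. We average over a prior under which most coordinates are close to those of $\theta$.

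Let $\theta\in[\gamma,1-\gamma]^d$ have a unique optimal basis $M^\star\neq E$. Put $L=L_T$ and

$$\Delta_{\min}=\min_{i\in U}\Delta_i,\qquad \bar H=\sum_{i\in U}\frac1{\Delta_i}+\frac m{\Delta_{\min}},\qquad \eta=\frac{\gamma\Delta_{\min}}{6L^{1/8}}.$$

Extend the thresholds by $s_j=\theta_j$ for $j\in M^\star$, and round them to $\bar s_e=\eta\lceil s_e/\eta\rceil$. Define $\Psi(\theta,T)$ as $\Phi(\theta,T)$, but with $P$ replaced by the polytope of $G^{\bar s}$. Below, $C_\gamma$ depends only on $\gamma$.

**THEOREM 2.** *For every matroid, every such $\theta$ and every $T\ge1$, there is a prior $Q$ on $[\gamma/2,1-\gamma/2]^d$ with the following properties.*

*(i) Each coordinate of $\lambda\sim Q$ is within $\eta$ of that of $\theta$ with probability at least $1-1/L$.*

*(ii) Every policy $\pi$, even one that knows $T$ and $Q$, satisfies*

$$\mathbb E_{\lambda\sim Q}R^\pi_\lambda(T)\ge\Psi(\theta,T)-C_\gamma\bar HL^{7/8}.$$

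*(iii) Apply (3) at each $\lambda$, with $\gamma/2$ and a suitable optimal basis. The $Q$-average of its right-hand side, and hence of the regret of KL-Age, is at most*

$$\Phi(\theta,T)+C_\gamma\bar HL^{7/8}\log L.$$

*Moreover, $0\le\Phi-\Psi\le c(\theta)\log m$. We have $\Phi=\Psi$ if $\theta$ is constant on $M^\star$, or if $G$ is a partition matroid with unit capacities.*

The error terms are negligible along any sequence with $\gamma$ fixed, $T\to\infty$ and $\bar H\log T=O(\Phi)$. For example, this holds if $m\le d/2$, the gaps are within a constant factor of each other, and $T\Delta_{\min}^2/\varrho$ exceeds a fixed positive power of $T$. To see this, take $x_e=1/\varrho$ and note that $a_i\ge\gamma(1-\gamma)/\Delta_i$.

In this regime KL-Age has $1+o(1)$ times the least possible $Q$-average regret in each of the following cases:

- any matroid, with equal means on $M^\star$;
- partition matroids with unit capacities, with arbitrary means;
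- any matroid of rank $T^{o(1)}$, with arbitrary means.

In particular, no policy satisfies (3) with $\Phi$ multiplied by a constant smaller than one.

## 6. EXAMPLES

Both examples are two-level instances with $\Delta=q-p$, a size parameter $\nu\to\infty$, and $T=\lceil\nu^\alpha\rceil$ for a fixed $\alpha>1$. In both, $\Psi=\Phi$ and $H\le\bar H=O(c(\theta))$, and Proposition 2 applies.

**Graphic matroid.** Take the complete graph on $\nu$ vertices. This is the first experimental scenario of [20] on a growing graph. Here $\varrho=d/m=\nu/2$. The point $x_e=m/d$ and Jensen's inequality give

$$c(\theta)\log\Big(1+\frac{T\Delta^2m}{d}\Big)\le\Phi\le c(\theta)\log\Big(1+\frac{T\Delta^2m}{d-m}\Big).$$

**Partition matroid.** Take one category of size $\nu+1$ and $\nu$ categories of size two, all with unit capacity. Then

$$\Phi=\tfrac12c(\theta)\big[\log(1+T\Delta^2/\nu)+\log(1+T\Delta^2)\big].$$

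Here $d/m<3$, so the gain comes from the local structure of the matroid and cannot be read from $d/m$.

The resulting limiting coefficients of $c(\theta)\log T$ are as follows.

| | KL-OSM (at least) | KL-Age (at most) | Optimum under $Q$ |
|---|---|---|---|
| Graphic | $1$ | $1-1/\alpha$ | $1-1/\alpha$ |
| Partition | $1$ | $1-1/(2\alpha)$ | $1-1/(2\alpha)$ |

## 7. CONCLUSION

We have replaced the fixed-instance bound for matroid bandits by a uniform bound whose leading term reflects the competition between actions, and we have shown that a greedy index policy attains it.

Some questions remain open. For general matroids of large rank with unequal optimal means, our upper and lower bounds may differ by up to $c(\theta)\log m$. The remainder counts the optimal actions, so it may dominate when $m$ is close to $d$. We have not optimized the constants in the index, and we make no claim about performance at moderate horizons.

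## APPENDIX

## A. PROOF OF THEOREM 1

The letter $C$ denotes universal constants. Let $Y_{e,1},Y_{e,2},\dots$ be the successive observations of $e$, completed by independent draws if $e$ is played finitely often. The basis $M(n)$ depends only on earlier rounds. Hence these variables are i.i.d., and $(Y_{e,k'})_{k'\ge k}$ is independent of $\tau_{e,k}$. We use no independence between actions.

For the running means $\bar Y_\ell$ of i.i.d. Bernoulli variables with mean $\mu$, we have

$$\mathbb P(\exists\,\ell\ge\ell_0:\bar Y_\ell\ge\mu+z)\le e^{-2\ell_0z^2}\qquad(\ell_0,z>0), \tag{4}$$

$$\mathbb P(\exists\,\ell\le n:\bar Y_\ell<\mu,\ \ell\,\mathrm{kl}(\bar Y_\ell,\mu)>y)\le \lceil y\log n\rceil e^{1-y}\qquad(y>1,\ n\ge2). \tag{5}$$

Inequality (4) is the maximal inequality for the supermartingale $\exp(4z\ell(\bar Y_\ell-\mu)-2z^2\ell)$. Inequality (5) is [8, Theorem 10], with sampling stopped at the first crossing. The proof also uses four lemmas, which are given at the end of this section.

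**PROOF.** Lemma 1 pairs each $i\in M(n)\setminus M^\star$ with a distinct $j\in M^\star\setminus M(n)$ such that $j\in\mathcal K_i$ and $\omega_i(n)\ge\omega_j(n)$. The regret of round $n$ is the sum of the costs $D=\theta_j-\theta_i\ge0$ of these pairs. We discard pairs with $D=0$. For the others, $i\in U$ and $D\ge\Delta_i$.

Call a pair *pessimistic* if $\omega_j(n)<\theta_j-\varepsilon D$. By Lemma 4, these pairs have total expected cost at most $C\varepsilon^{-2}H$. Every other pair satisfies

$$\omega_i(n)\ge\theta_i+(1-\varepsilon)D. \tag{6}$$

Fix $i\in U$ and write $\Delta=\Delta_i$, $h=h_T$, $g=g_T$. We bound the cost of the pairs that contain $i$ and satisfy (6). Each value of $N=N_i(n)$ occurs in at most one of them, and $N=0$ costs at most $1$. For $N\ge1$ let

$$Z_N=\max_{N/h\le\ell\le N}\Big(\frac1\ell\sum_{k=N-\ell+1}^NY_{i,k}-\theta_i\Big)_+,\qquad \xi_N=Z_N+\sqrt{hg/N}.$$

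Applying (4) to the observations in reverse order gives $\mathbb E\xi_N^4\le C(hg/N)^2$.

*Pairs with $\xi_N\ge\varepsilon D$.* Here $\xi_N\ge\varepsilon\Delta$, so

$$D\le\varepsilon^{-1}\min\{\xi_N,\ \xi_N^4/(\varepsilon\Delta)^3\}.$$

Use the first term for $N\le N_1=hg/(\varepsilon\Delta)^2$ and the second for $N>N_1$. The expected total cost is at most

$$\frac C\varepsilon\Big(\sqrt{hgN_1}+\frac{(hg)^2}{N_1(\varepsilon\Delta)^3}\Big)\le\frac{Chg}{\varepsilon^2\Delta}. \tag{7}$$

*Pairs with $\xi_N<\varepsilon D$.* By Lemma 2, the window has length $\ell\ge N/h$. Therefore

$$\hat\theta_i(n)\le\theta_i+\varepsilon D,\qquad w_i(n)\le\varepsilon D,\qquad g_n/\ell\le\varepsilon^2D^2.$$

By (6), $u_i(n)\ge\theta_i+(1-2\varepsilon)D$. Put

$$\kappa(D)=\mathrm{kl}\big(\theta_i+\varepsilon D,\ \theta_i+(1-2\varepsilon)D\big).$$

Pinsker's inequality gives $\kappa(D)\ge D^2/2$. With $y_N$ as in Lemma 3, definition (1) yields

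$$\kappa(D)\le y_N+\varepsilon^2D^2\le y_N+\varepsilon\kappa(D).$$

The function $\kappa$ is convex and $\kappa(0)=0$, so $D/\kappa(D)\le\Delta/\kappa(\Delta)=a_i^\varepsilon\le2/\Delta$. We conclude that

$$D^2\le3y_N\qquad\text{and}\qquad D\le\frac{a_i^\varepsilon\,y_N}{1-\varepsilon}. \tag{8}$$

Let $k_0=\lceil h^2/\Delta^2\rceil$. By the first inequality in (8), Cauchy–Schwarz and Lemma 3, the pairs with $N<2k_0$ cost at most

$$\sqrt{2k_0\cdot9L}\le CL^{3/4}/\Delta. \tag{9}$$

If there are pairs with $N\ge2k_0$, then $\tau_{i,k_0}\le T$. By the second inequality in (8) and Lemma 3, they cost at most

$$a_i^\varepsilon\log(T/\tau_{i,k_0})+C(\varepsilon L+L^{3/4})/\Delta. \tag{10}$$

*Summing over actions.* Define the random vector

$$x_e=\frac1L\sum_{n=1}^T\frac{\mathbf 1\{e\in M(n)\}}n .$$

It belongs to $P$, because $\sum_{n\le T}1/n\le L$. If $\tau_{i,k_0}\le T$, then $x_i\ge k_0/(L\tau_{i,k_0})$, and hence

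$$\log(T/\tau_{i,k_0})\le\log(1+T\Delta_i^2x_i)+\log L.$$

The same vector $x$ serves for all $i$. Thus, on every sample path, the first terms of (10) sum to at most $\Phi_\varepsilon+2H\log L$. We add the other contributions, using $\sum_{i\in U}1/\Delta_i\le H$ and $L^{3/4}\le\varepsilon L+\varepsilon^{-2}L^{1/4}$. This proves (2).

*Consequences.* Let $\theta\in[\gamma,1-\gamma]^d$. On $[\gamma/2,1-\gamma/2]^2$, both partial derivatives of $\mathrm{kl}(p,q)$ are at most $4|p-q|/\gamma$ in absolute value. For $(p,q)$ in this square, this bound and Pinsker's inequality give

$$|p-\theta_i|+|q-s_i|\le3\varepsilon\Delta_i\quad\Longrightarrow\quad\Big|\frac{\Delta_i}{\mathrm{kl}(p,q)}-a_i\Big|\le\frac{18\varepsilon}{\gamma\Delta_i}. \tag{11}$$

Hence $\Phi_\varepsilon\le\Phi+18\varepsilon HL/\gamma$, and the choice $\varepsilon=L^{-1/4}/6$ gives (3).

For any fixed instance, (2) gives $\limsup_T R^\pi_\theta(T)/\log T\le\sum_ia_i^\varepsilon+CH\varepsilon$. As $\varepsilon\to0$ we have $a_i^\varepsilon\to a_i$, including when $s_i=1$ and $a_i=0$. This proves the last assertion. □

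Pairings of the following kind are used in [12, 20]. We need two properties to hold at once, so we give a proof.

**LEMMA 1.** *Let $M$ be returned by GREEDY for weights $\omega$. There is a bijection $i\mapsto j$ from $M\setminus M^\star$ to $M^\star\setminus M$ with $j\in\mathcal K_i$ and $\omega_i\ge\omega_j$.*

**PROOF.** List $M\setminus M^\star$ as $i_1,\dots,i_t$ by decreasing weight, and set $B_t=M$. For $l=t,\dots,1$, apply Proposition 1(i) to $B_l$, $M^\star$ and $i_l$. It gives $j_l\in\mathcal K_{i_l}\setminus B_l$ such that $B_{l-1}=B_l-i_l+j_l$ is a basis. Thus

$$B_{l-1}=(M\cap M^\star)\cup\{i_1,\dots,i_{l-1}\}\cup\{j_l,\dots,j_t\},$$

and the $j_l$ are distinct elements of $M^\star\setminus M$.

Suppose that $\omega_{j_l}>\omega_{i_l}$. Then all elements accepted by GREEDY before it examines $j_l$ lie in $B_{l-1}$. So GREEDY accepts $j_l$, which contradicts $j_l\notin M$. □

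**LEMMA 2.** *In round $n$, the window of an action with $N\ge1$ observations satisfies*

$$N/2\le k\le N,\qquad N/h_n\le\ell\le(1+4/h_n)\,k/h_n+1.$$

*Moreover, $k$ lies in a deterministic set $\Gamma_n$ of size at most $CL_n^{3/2}$.*

**PROOF.** Let $t=1/h_n\le1/4$. Then $(1-t-t^2)N\le z\le(1-t)N$ and $z\le k<z+1$. This gives the bounds on $k$, and also $tN\le\ell\le(t+t^2)N+1$. The upper bound on $\ell$ follows from $1+t\le(1+4t)(1-t-t^2)$. Finally, $z$ is a power of $1+t^2$ in $[1/2,n]$, and there are at most $Ch_n^2L_n$ such powers. □

**LEMMA 3.** *Fix an action with play times $\tau_k$. For $N\ge1$ with $\tau_{N+1}\le T$, let $k_N$ and $\ell_N$ be the start and length of its window in round $\tau_{N+1}$. Put $y_N=\ell_N^{-1}\log(\tau_{N+1}/\tau_{k_N})$. Then $\sum_Ny_N\le3\log T$. If $k_0\ge h_T^2$ and $\tau_{k_0}\le T$, then*

$$\sum_{N\ge2k_0}y_N\le\log(T/\tau_{k_0})+2L_T^{3/4}.$$

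**PROOF.** Expanding each logarithm into increments gives

$$\sum_Ny_N=\sum_kW_k\log\frac{\tau_{k+1}}{\tau_k},\qquad W_k=\sum_{N:\,k_N\le k\le N}\frac1{\ell_N}.$$

Let $N'$ be the largest index in the sum $W_k$, and let $h'=h_{\tau_{N'+1}}\in[h_{\tau_{k+1}},h_T]$. By Lemma 2, the sum has at most $\ell_{N'}\le(1+4/h')k/h'+1$ terms. Since $h_n$ is increasing, each term has $\ell_N\ge\max\{1,k/h'\}$. Therefore

$$W_k\le1+4/h'+\min\{1,h'/k\}\le3,$$

which proves the first claim.

For $k\ge h_T^2$, the same inequality gives $W_k\le1+5/h_{\tau_{k+1}}$. Indices $N\ge2k_0$ involve only increments with $k\ge k_0$. Their sum is thus at most $\log(T/\tau_{k_0})+5\int_1^T\frac{dn}{n\,h_n}$, and the last term is at most $\frac53L_T^{3/4}$. □

**LEMMA 4.** *The total expected cost of the pessimistic pairs is at most $C\varepsilon^{-2}H$.*

**PROOF.** Call $e$ *regular* in round $n$ if $N_e(n)=0$ or $|\hat\theta_e(n)-\theta_e|\le\sqrt{2L_n/\ell}$. By Hoeffding's inequality and a union bound over at most $n^2$ windows, $e$ is irregular with probability at most $n^{-2}$. Put $b_n=11L_n^{5/8}$. The right-hand side of the constraint in (1) is at most $9L_n$. So Pinsker's inequality and Lemma 2 show that a regular action satisfies

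$$\omega_e(n)-\theta_e\le b_nw_e(n),\qquad\theta_e-u_e(n)\le b_nw_e(n). \tag{12}$$

Let $J=\{j\in M^\star:\delta_j<\infty\}$, and note that every finite $\delta_e$ is at most $1$. For a fixed $A\ge1$ and $j\in J$, let $v_j(n)=w_j(n)\mathbf 1\{w_j(n)\ge\delta_j/A\}$. Define

$$V(n)=\sum_{j\in J}\sum_{t\le n}v_j(t),\qquad F(n)=\sum_{j\in J}v_j(n)\mathbf 1\{u_j(n)<\theta_j\}.$$

We bound each of these quantities in terms of the other.

*Step 1: bounding $F$.* Suppose that $j$ contributes to $F(n)$ and that its window starts at $k\in\Gamma_n$. Then $\delta_j/A\le v_j(n)\le k^{-1/2}$ and $\tau_{j,k}<n$. Moreover, the event in (5) occurs for the sequence $(Y_{j,k'})_{k'\ge k}$, with $y=\log(n/\tau_{j,k})+g_n$. Given $\tau_{j,k}$, that event has probability at most $CL_n^2e^{-g_n}\tau_{j,k}/n$.

For any $k$ with $k^{-1/2}\ge\delta_j/A$, we have $v_j(t)\ge k^{-1/2}$ in every round $t\le\tau_{j,k}$. Hence

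$$k^{-1/2}\tau_{j,k}\mathbf 1\{\tau_{j,k}<n\}\le\sum_{t<n}v_j(t).$$

Summing over such $k\in\Gamma_n$ and over $j\in J$, with $e^{-g_n}=L_n^{-8}$, gives

$$\mathbb EF(n)\le\rho_n\,\mathbb EV(n-1),\qquad\rho_n=\frac{C}{nL_n^{9/2}}. \tag{13}$$

*Step 2: bounding $V$.* We split the nonzero terms $v_j(t)$, $t\le n$, into three groups. The terms with $j\in M(t)$ sum, for each $j$, to at most $\sum_{k\le(A/\delta_j)^2}k^{-1/2}\le2A/\delta_j$. The terms with $u_j(t)<\theta_j$ sum to $\sum_{t\le n}F(t)$.

In each remaining term, $j$ is unplayed and $u_j(t)\ge\theta_j$. We charge this term to the partner $i$ of $j$ in Lemma 1, which satisfies

$$\omega_i(t)-\theta_i\ge(\theta_j-\theta_i)+w_j(t).$$

If $\theta_j>\theta_i$, then $\delta_i\le\theta_j-\theta_i$. Otherwise $\delta_i\le\delta_j\le Aw_j(t)$. In both cases $\delta_i$ is finite and

$$\omega_i(t)-\theta_i\ge\max\{v_j(t),\ \delta_i/A\}.$$

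Each play of $i$ is charged at most once. By (12), the charges to $i$ in rounds where it is regular total at most

$$\sum_{k\le(Ab_n/\delta_i)^2}b_nk^{-1/2}\le2Ab_n^2/\delta_i.$$

Its other charges have expected total at most $\sum_tt^{-2}\le2/\delta_i$. Combining the three groups with (13),

$$\mathbb EV(n)\le CAHL_n^{5/4}+\sum_{t\le n}\rho_t\,\mathbb EV(t-1).$$

By induction, $\mathbb EV(n)\le CAHL_n^{5/4}\prod_{t\le n}(1+\rho_t)$. The product is bounded because $\sum_t\rho_t<\infty$. So for all $A\ge1$ and $n\ge1$,

$$\mathbb EF(n)\le\frac{CAH}{nL_n^{13/4}}. \tag{14}$$

*Step 3: the cost of round $n$.* Take $A=b_n/\varepsilon$. In a pessimistic pair, $j\in J$ and $\theta_j-u_j(n)>\varepsilon D$. If $j$ is regular, (12) gives $\delta_j\le D\le Aw_j(n)$, so $D\le Av_j(n)$. By (14), the pessimistic pairs of round $n$ have expected cost at most

$$A\,\mathbb EF(n)+\frac{|J|}{n^2}\le\frac{CH}{\varepsilon^2nL_n^2}+\frac H{n^2}.$$

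Summing over $n$ completes the proof. □

## B. PROOF OF THEOREM 2

**PROOF.** Put $\varepsilon=\gamma L^{-1/8}/6$, so that $\eta=\varepsilon\Delta_{\min}$.

*Comparison of $\Phi$ and $\Psi$.* We have $\bar s_j\ge\bar s_i$ for all $j\in\mathcal K_i$, with equality for some $j$. Every basis is the output of GREEDY for its own indicator vector, so Lemma 1 shows that $M^\star$ has maximum $\bar s$-weight. It follows that each $i\in U$ lies in a basis of $G^{\bar s}$.

The polytope of $G^{\bar s}$ is contained in $P$. It contains $x/m$ for every $x\in P$, since $G^{\bar s}$ is loopless and $x(E)\le m$. This gives $0\le\Phi-\Psi\le c(\theta)\log m$. In the two special cases of the theorem, all bases have the same $\bar s$-weight, so $G^{\bar s}=G$.

*The prior.* We use a proportionally fair point, whose level-set structure goes back to Fujishige [7]. The estimate of the span of a sparse random set is in the spirit of contention resolution [4].

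Let $G_1$ be the restriction of $G^{\bar s}$ to $U$. Let $x$ maximize $\sum_{i\in U}a_i\log x_i$ over the polytope of $G_1$. Then $x>0$. Put $v_i=a_i/x_i$. First-order optimality gives, for all $y$ in that polytope,

$$\sum_iv_iy_i\le\sum_iv_ix_i=c(\theta). \tag{15}$$

Let $\Lambda_i=\log(1+T\Delta_i^2x_i)\le L$. Since $\log(1+T\Delta_i^2y_i)\le\Lambda_i+y_i/x_i$, inequality (15) implies

$$\Psi(\theta,T)\le\sum_ia_i\Lambda_i+c(\theta). \tag{16}$$

By (15) and $v>0$, the point $x$ is a convex combination of bases of $G_2=G_1^v$. Let $\mathrm{cl}$ denote closure in $G_2$, and let $S$ be independent in $G_2$. The weight $v$ is constant on each summand in Proposition 1(iii). Within a summand, a basis has at most as many elements in $\mathrm{cl}(S)$ as $S$ has. Averaging over bases gives

$$\sum_{i\in\mathrm{cl}(S)}a_i=\sum_{i\in\mathrm{cl}(S)}v_ix_i\le v(S).$$

Draw an independent set $S$ of $G_2$ with probability $Q(S)\propto\prod_{i\in S}(x_i/L)$. Then $Q(S+i)=Q(S)x_i/L$ whenever $i\notin\mathrm{cl}(S)$. Hence $Q(i\in S)\le x_i/L$, and

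$$\mathbb E|S|\le m/L,\qquad\sum_ia_i\,Q(i\in\mathrm{cl}(S))\le c(\theta)/L. \tag{17}$$

Let $\lambda_i^+=\bar s_i+\eta\lceil\Delta_i/\Delta_{\min}\rceil$, so that $\bar s_i+\varepsilon\Delta_i\le\lambda_i^+\le s_i+3\varepsilon\Delta_i$. Define the instance

$$\lambda^S_e=\begin{cases}\bar s_e,&e\in M^\star,\\ \lambda_e^+,&e\in S,\\ \theta_e,&e\in U\setminus S.\end{cases}$$

The prior is the law of $\lambda^S$. It has the stated support and satisfies (i).

*Proof of (ii).* Extend $S$ by elements of $M^\star$ to a basis $B_S$ of $G^{\bar s}$. Every $M\in\mathcal M$ has $\bar s(M)\le\bar s(B_S)$. Therefore

$$\lambda^S(B_S)-\lambda^S(M)\ge\sum_{i\in M\cap(U\setminus S)}\Delta_i+\sum_{i\in S\setminus M}\varepsilon\Delta_i. \tag{18}$$

In particular, $B_S$ is optimal for $\lambda^S$.

Let $N_i$ be the number of plays of $i$ in $T$ rounds, let $\mathbb E_S$ denote expectation under $\lambda^S$, and put $\beta_i=\varepsilon x_i/L$. We average (18) and group the term of $i$ under $S$ with its term under $S+i$. This gives

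$$\mathbb E_QR^\pi_\lambda(T)\ge\sum_{i\in U}\Delta_i\sum_{S:\,i\notin\mathrm{cl}(S)}Q(S)\big[\mathbb E_SN_i+\beta_i\,\mathbb E_{S+i}(T-N_i)\big]. \tag{19}$$

Fix $i$ and $S$. Write $t=\mathbb E_SN_i$, $t'=\mathbb E_{S+i}(T-N_i)$ and $\kappa_i=\mathrm{kl}(\theta_i,\lambda_i^+)$. The two instances differ only in coordinate $i$. By the chain rule, the relative entropy between the two laws of the history is $t\kappa_i$.

The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $\mathcal A$. With $\mathcal A=\{N_i>T/2\}$, it gives $t+t'\ge\frac T4e^{-t\kappa_i}$. Also, $z+be^{-z}\ge\log(e^z+b)\ge\log(1+b)$ for $z,b\ge0$. Hence

$$t+\beta_it'\ge(1-\beta_i)\Big(t+\frac{\beta_iT}4e^{-t\kappa_i}\Big)\ge\frac{1-\beta_i}{\kappa_i}\log\Big(1+\frac{\beta_iT\kappa_i}4\Big).$$

Since $\kappa_i\ge2\Delta_i^2$, the last logarithm is at least $(\Lambda_i-\log(2L/\varepsilon))_+$. By (11) and monotonicity, $a_i-18\varepsilon/(\gamma\Delta_i)\le\Delta_i/\kappa_i\le a_i$. So the contribution of $i$ to (19) is at least

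$$a_i\Lambda_i-a_iL\,Q(i\in\mathrm{cl}(S))-a_iL\beta_i-a_i\log\frac{2L}\varepsilon-\frac{18\varepsilon L}{\gamma\Delta_i}.$$

Summing over $i$ and using (16), (17) and $c(\theta)\le\bar H$ proves (ii).

*Proof of (iii).* We evaluate (3) at $\lambda^S$ with the optimal basis $B_S$. Primes denote the quantities of that instance.

Let $i\in U\setminus S$. If $B_S-j+i$ is a basis, the maximality of $\bar s(B_S)$ gives $\lambda^S_j\ge\bar s_j\ge\bar s_i\ge s_i$. Thus $\delta_i'=\Delta_i'\ge\Delta_i$, and $a_i'\le a_i$ by convexity of $\mathrm{kl}(\theta_i,\cdot)$. For $y\in[0,1]$,

$$a_i'\log(1+T\Delta_i'^2y)\le a_i\log(1+T\Delta_i^2y)+\frac{\log(\Delta_i'/\Delta_i)}{\Delta_i'},$$

and the last term is at most $1/\Delta_i$.

The other actions, at most $2m$ in number, have means that are multiples of $\eta$. Hence all their gaps are at least $\eta$. Exactly $|S|$ of them lie outside $B_S$. It follows that

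$$\Phi(\lambda^S,T)\le\Phi(\theta,T)+\bar H+\frac{|S|L}{2\eta},\qquad H'\le\sum_{i\in U}\frac1{\Delta_i}+\frac{2m}\eta\le\frac{2\bar H}\varepsilon.$$

Substituting in (3) and using $\mathbb E|S|\le m/L$ proves (iii). □

## C. PROOF OF PROPOSITION 2

**PROOF.** Fix $\zeta\in(0,1-q)$. Put $q'=q+\zeta$ and $N_T=\lfloor(1-\zeta)\log T/\mathrm{kl}(p,q')\rfloor$. Let $\bar Y_{e,N}$ be the mean of the first $N$ observations of $e$. Call $i\notin M^\star$ *typical* if

$$N\,\mathrm{kl}(\bar Y_{i,N},q')\le\log(T/2)\qquad\text{for all }1\le N\le N_T.$$

The probability of this event is the same for all $i\notin M^\star$. It tends to one by the strong law of large numbers.

Let $S$ be the set of typical actions that are played at most $N_T$ times in $T$ rounds. For large $T$, every action of $S$ has KL-OSM index at least $q'$ in all rounds $n\in[T/2,T]$. In each of these rounds, GREEDY therefore selects at least $r(S)$ actions with index at least $q'$.

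On the other hand, suppose that an action has $N>2f(T)/\zeta^2$ observations and index at least $q'$. Pinsker's inequality then forces $\bar Y_{e,N}\ge q+\zeta/2$, which has probability at most $e^{-N\zeta^2/2}$. So each action is selected with such an index $O_\zeta(\log T)$ times in expectation. Consequently,

$$\mathbb E|S|\le\varrho\,\mathbb E\,r(S)=O_\zeta(\varrho\,d\log T/T)=o(d).$$

Since $m\le d/2$, an expected number $(1-o(1))(d-m)$ of sub-optimal actions are played more than $N_T$ times. Each play costs $q-p$. Letting $\zeta\to0$ completes the proof. □
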